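\documentclass[11pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Least-Squares Identification of Stable Linear Systems\\
An Elementary Proof of the Optimal Finite-time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity bound of Jedra and Proutiere for the Ordinary Least Squares (OLS) estimator of a stable linear system. The known proof combines the Hanson--Wright inequality with a self-normalized martingale inequality. Ours needs neither. A telescoping sum bounds the deviation of the empirical covariance by two martingales, and Ville's inequality bounds these martingales in terms of the same covariance. The resulting linear inequality yields the theorem in full. It also yields a weaker requirement on the length of the trajectory, and allows the coordinates of the noise to be dependent.
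\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{d\times d}$ be an unknown matrix with spectral radius $\rho(A)<1$, and let
\begin{equation}\label{eq:system}
x_0=0,\qquad x_{s+1}=Ax_s+\eta_{s+1}\quad(s\ge0),
\end{equation}
where the $\eta_s$ are i.i.d.\ centered sub-gaussian vectors with covariance $I_d$. How long must the trajectory be for OLS to recover $A$ within $\varepsilon$ in operator norm, with probability $1-\delta$? Jedra and Proutiere \cite{JP20} gave a sufficient condition without superfluous logarithms. For small $\varepsilon$ and $\delta$, it agrees with the lower bounds of \cite{SMTJR,JP19} up to constants.

This paper reproves their theorem by elementary means. The main task is to compare the empirical covariance of the states with their stationary covariance $P$. By the dynamics, the difference between the two is driven by the martingales $\sum_s(\eta_s\eta_s^\top-I_d)$ and $\sum_sx_s\eta_{s+1}^\top$. The second one is also the numerator of the OLS error, and its variance is governed by the empirical covariance. A single estimate of this martingale therefore controls both factors of the error.

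To carry this out without loss, we measure vectors in the norm defined by $P$, and show that in this norm the memory of the system is at most twice its input-to-state gain (Lemma~\ref{lem:memory}). This is proved by evaluating a quadratic form at a noiseless trajectory. We quote only Ville's inequality and the size of a net of the sphere.

\medskip\noindent
{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms. The gramians of the system are
\[
\Gamma_s(A)=\sum_{k=0}^{s}A^k(A^k)^\top,\qquad
P=\sum_{k\ge0}A^k(A^k)^\top=I_d+APA^\top .
\]
For $u\in\mathbb{R}^d$, put $u_k=(A^\top)^ku$ and $\|u\|_P^2=u^\top Pu$. Then
\begin{equation}\label{eq:tail}
\|u_k\|_P^2=\sum_{m\ge0}\|u_{k+m}\|^2,
\end{equation}
so $\|u_k\|_P$ is non-increasing in $k$. The covariates matrix $X$ has rows $x_1^\top,\dots,x_t^\top$. Finally, let
\[
W=\frac1tP^{-1/2}X^\top XP^{-1/2},\qquad
D_n=\sum_{s=1}^n(\eta_s\eta_s^\top-I_d),\qquad
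S_n=\sum_{s=1}^nx_s\eta_{s+1}^\top,
\]
with $D_0=S_0=0$.

\section{Related work}

The proof in \cite{JP20} has two separate parts. The first normalizes $X$ by a deterministic gramian, views $\|Xu\|^2$ as a quadratic form in all $td$ noise coordinates, and applies the Hanson--Wright inequality \cite{RV}. The second bounds $S_t$ by the log-determinant inequality for self-normalized martingales \cite{APS}, which rests on the method of mixtures. From \cite{JP20} we keep the idea of proving a two-sided bound on a normalized covariance.

Later treatments retain these tools. The tutorial \cite{Tutorial} develops both, and obtains two-sided covariance bounds from Hanson--Wright. Zhou and Tu \cite{ZhouTu}, who prove instance-specific bounds in expectation, also use Hanson--Wright. For that reason they assume independent coordinates or a log-Sobolev inequality. Ziemann \cite{Ziemann} has shortened the proof of Hanson--Wright itself, by replacing the coordinates with gaussians one at a time and then diagonalizing. The simplest earlier route to Theorem~\ref{thm:main} that we know of is thus \cite{JP20} together with \cite{Ziemann} and \cite{APS}. The argument below neither quotes nor reproves those two inequalities. Its exponential moment computations involve one noise vector at a time, and it uses no mixture of supermartingales and no determinant.

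The recursion for the empirical covariance is classical in the asymptotic theory of autoregressions; see e.g.\ \cite{LaiWei}. Faradonbeh, Tewari and Michailidis \cite{FTM} use it to approximate $P$ in finite time, with additive error and constants that depend on the Jordan form of $A$. Closest to our method is the work of Sarkar and Rakhlin \cite{SR}. They iterate the same recursion, and bound its cross term by the self-normalized inequality. Their main theorem bounds $X^\top X$ from above through its trace, and as a result contains a term $d\log\operatorname{tr}\Gamma_t(A)$. Our contribution is Lemma~\ref{lem:memory} and its use in Lemma~\ref{lem:path}, which let the recursion deliver the upper and lower bounds together with no such loss.

Exponential supermartingales with a fixed parameter are applied to $S_t$ by Simchowitz et al.\ \cite{SMTJR}. Leaving their random compensator in the bound, as we do in Lemma~\ref{lem:mart}, is the idea behind offset processes \cite{LRS,ZiemannTu}.

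\section{Main result}

Given $x_1,\dots,x_{t+1}$, the OLS estimator is $A_t=(\sum_{s=1}^tx_{s+1}x_s^\top)(X^\top X)^\dagger$, where $\dagger$ denotes the pseudo-inverse. Whenever $X^\top X$ is invertible,
\begin{equation}\label{eq:error}
(A_t-A)^\top=(X^\top X)^{-1}S_t=\frac1tP^{-1/2}\,W^{-1}\,P^{-1/2}S_t .
\end{equation}
Let $\Gamma$ be the $td\times td$ matrix that maps $(\eta_1,\dots,\eta_t)$ to $(x_1,\dots,x_t)$. Its block $(i,j)$ is $A^{i-j}$ for $j\le i$, and zero otherwise. We write $\gamma=\|\Gamma\|$. The diagonal blocks show that $\gamma\ge1$, and splitting $\Gamma$ into its block diagonals shows that $\gamma\le\sum_{k\ge0}\|A^k\|$.

\begin{theorem}[{\cite[Theorem 1]{JP20}}]\label{thm:main}
Let $\rho(A)<1$. Let the noise vectors be i.i.d., centered and isotropic, with independent coordinates of $\psi_2$-norm at most $K$, that is, $\E e^{Y^2/K^2}\le2$ for each coordinate $Y$. There is a universal constant $c$ such that, for all $\varepsilon>0$ and $\delta\in(0,1)$, the condition
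\begin{equation}\label{eq:condition}
\lambda_{\min}\Big(\sum_{s=0}^{t-1}\Gamma_s(A)\Big)\ge cK^4\max\Big\{\frac1{\varepsilon^2},\|\Gamma\|^2\Big\}\Big(\log\frac1\delta+d\Big)
\end{equation}
implies $\P(\|A_t-A\|>\varepsilon)<\delta$.
\end{theorem}

From now on, the system and the noise are as in the theorem, and
\[
\sigma=\sqrt8\,K,\qquad \ell=6d+\log(1/\delta).
\]
We use the law of a noise vector $\eta$ only through the following textbook facts, which are verified in Appendix~\ref{app:noise}. We have $\sigma\ge1$, and for all unit vectors $u,v$,
\begin{align}
\E\exp(\theta\,\eta^\top v)&\le\exp(\sigma^2\theta^2)&&\text{for }\theta\in\mathbb{R},\label{eq:linear}\\
\E\exp\big(\theta\,u^\top(\eta\eta^\top-I_d)v\big)&\le\exp(\sigma^4\theta^2)&&\text{for }|\theta|\le\sigma^{-2}.\label{eq:product}
\end{align}

\section{Spectrum of the Covariates Matrix}

The next theorem controls the spectrum of $X$ and the martingale $S_t$ on the same event.

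\begin{theorem}\label{thm:spectrum}
Suppose that
\begin{equation}\label{eq:burnin}
t\ge1600\,\sigma^2\max\{\sigma^2,\gamma\}\,\ell .
\end{equation}
Then, with probability greater than $1-\delta$,
\[
\|W-I_d\|\le\frac12\qquad\text{and}\qquad\|P^{-1/2}S_t\|\le5\sigma\sqrt{t\ell}.
\]
\end{theorem}

We deduce it from three lemmas, of which only the last involves probability. Put
\[
\bar D=\max_{0\le n\le t}\|D_n\|,\qquad\bar S=\max_{0\le n\le t}\|P^{-1/2}S_n\| .
\]

\begin{lemma}[Memory of the system]\label{lem:memory}
For every $u\in\mathbb{R}^d$, \ $\sum_{k=0}^{t-1}\|u_k\|_P^2\le2\gamma\|u\|_P^2$.
\end{lemma}

\begin{lemma}[The martingales bound the covariance]\label{lem:path}
On every trajectory,
\[
t\,\|W-I_d\|\le2\gamma+\bar D+2\sqrt{2\gamma}\,\bar S .
\]
\end{lemma}

\begin{lemma}[The covariance bounds the martingales]\label{lem:mart}
If $t\ge\ell$, then with probability greater than $1-\delta$,
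\[
\bar D\le4\sigma^2\sqrt{t\ell}\qquad\text{and}\qquad\bar S\le2\sigma\sqrt{t\ell}\,(1+\|W\|).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Let $\Delta=\|W-I_d\|$ and $r=\sigma\sqrt{\max\{\sigma^2,\gamma\}\ell/t}$. By \eqref{eq:burnin}, $r\le1/40$ and $t\ge\ell$. On the event of Lemma~\ref{lem:mart}, Lemma~\ref{lem:path} and $\|W\|\le1+\Delta$ give
\[
\Delta\le2r^2+4r+4\sqrt2\,r(2+\Delta)\le\frac{17+6\Delta}{40}.
\]
Hence $\Delta\le1/2$. It follows that $\|W\|\le3/2$, and so $\bar S\le5\sigma\sqrt{t\ell}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:memory}}

Let $z\in\mathbb{R}^{td}$ have blocks $z_i=u_{t-i}$, $1\le i\le t$. For $j\le i$ we have $z_i^\top A^{i-j}z_j=\|u_{t-j}\|^2$. Therefore
\[
\sum_{k=0}^{t-1}(k+1)\|u_k\|^2=z^\top\Gamma z\le\gamma\|z\|^2=\gamma\sum_{k=0}^{t-1}\|u_k\|^2 .
\]
Replace $u$ by $u_m$ and sum over $m\ge0$. By \eqref{eq:tail}, the same inequality then holds with $p_k=\|u_k\|_P^2$ in place of $\|u_k\|^2$. Since $p_j\le p_0$ for all $j$,
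\[
\Big(\sum_{k=0}^{t-1}p_k\Big)^2\le2\sum_{k=0}^{t-1}p_k\sum_{j=0}^kp_j
\le2p_0\sum_{k=0}^{t-1}(k+1)p_k\le2\gamma p_0\sum_{k=0}^{t-1}p_k .
\]
Thus $\sum_{k=0}^{t-1}p_k\le2\gamma p_0$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}

From \eqref{eq:system} and $P=APA^\top+I_d$,
\[
x_sx_s^\top-P=A(x_{s-1}x_{s-1}^\top-P)A^\top+(\eta_s\eta_s^\top-I_d)+Ax_{s-1}\eta_s^\top+\eta_sx_{s-1}^\top A^\top .
\]
Let $R_n=\sum_{s=1}^n(x_sx_s^\top-P)$, with $R_0=0$. Summing over $1\le s\le n$ and using $x_0=0$ gives
\[
R_n-AR_{n-1}A^\top=-APA^\top+D_n+AS_{n-1}+S_{n-1}^\top A^\top .
\]
Take $n=t-k$, evaluate both quadratic forms at $u_k$, and sum over $0\le k<t$. The left side telescopes, and we get
\[
u^\top R_tu=\sum_{k=0}^{t-1}\Big(-\|u_{k+1}\|_P^2+u_k^\top D_{t-k}u_k+2u_{k+1}^\top S_{t-k-1}u_k\Big).
\]
Now let $\|u\|_P=1$. Then $\sum_{k<t}\|u_k\|^2\le1$ by \eqref{eq:tail}, and $\sum_{k<t}\|u_{k+1}\|_P^2\le\sum_{k<t}\|u_k\|_P^2\le2\gamma$ by Lemma~\ref{lem:memory}. By Cauchy--Schwarz,
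\[
|u^\top R_tu|\le\sum_{k=0}^{t-1}\Big(\|u_{k+1}\|_P^2+\bar D\,\|u_k\|^2+2\bar S\,\|u_{k+1}\|_P\|u_k\|\Big)
\le2\gamma+\bar D+2\sqrt{2\gamma}\,\bar S .
\]
The maximum of the left side over such $u$ is $\|P^{-1/2}R_tP^{-1/2}\|=t\|W-I_d\|$. \qed

\subsection{Proof of Lemma~\ref{lem:mart}}

We use two standard facts.
\begin{itemize}
\item \emph{Ville's inequality} \cite{Ville}. A nonnegative supermartingale $(L_n)$ with $L_0=1$ satisfies $\P(\max_{n\le t}L_n\ge e^\ell)\le e^{-\ell}$. This is Markov's inequality for the process stopped on first reaching $e^\ell$.
\item \emph{Nets} \cite[Corollary 4.2.13]{Vershynin}. The unit sphere of $\mathbb{R}^d$ has a $1/4$-net $\mathcal N$ with at most $9^d$ points. Every $d\times d$ matrix $B$ satisfies $\|B\|\le2\max_{u,v\in\mathcal N}u^\top Bv$, because moving its top singular vectors to the net changes $u^\top Bv$ by at most $\|B\|/2$.
\end{itemize}

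\noindent\textbf{Step 1} (Two scalar supermartingales).
Let $\theta=\sqrt{\ell/t}\le1$ and $u,v\in\mathcal N$, and consider
\[
\exp\Big(\frac{\theta}{\sigma^2}\,u^\top D_nv-\theta^2n\Big)
\qquad\text{and}\qquad
\exp\Big(\frac\theta\sigma\,u^\top P^{-1/2}S_nv-\theta^2\sum_{s=1}^n(u^\top P^{-1/2}x_s)^2\Big).
\]
Both processes equal $1$ at $n=0$. The first is a supermartingale by \eqref{eq:product}. The second is a supermartingale by \eqref{eq:linear}, applied to $\eta_{n+1}$ conditionally on $\eta_1,\dots,\eta_n$, which determine $x_n$.

\medskip\noindent\textbf{Step 2} (Union bound).
By Ville's inequality, all these processes stay below $e^\ell$ up to time $t$, except with probability at most $2\cdot81^de^{-\ell}<\delta$. Note that $\theta^2t=\ell$, and that $\sum_{s\le n}(u^\top P^{-1/2}x_s)^2\le t\|W\|$ for $n\le t$. Taking logarithms gives, for all $n\le t$ and $u,v\in\mathcal N$,
\[
u^\top D_nv\le2\sigma^2\sqrt{t\ell},\qquad
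u^\top P^{-1/2}S_nv\le\sigma\sqrt{t\ell}\,(1+\|W\|).
\]
Passing from the net to the operator norm costs a factor $2$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Let $\lambda$ denote the left side of \eqref{eq:condition}, and take $c=384\cdot3200$. Since $K^4=\sigma^4/64$ and $\log(1/\delta)+d\ge\ell/6$, the hypothesis gives
\begin{equation}\label{eq:hyp}
\lambda\ge3200\,\sigma^4\max\{\varepsilon^{-2},\gamma^2\}\,\ell .
\end{equation}
Since $\Gamma_s(A)\preceq\Gamma_{t-1}(A)$ for $s<t$, we also have
\begin{equation}\label{eq:lambda}
\lambda\|u\|^2\le t\sum_{k=0}^{t-1}\|u_k\|^2\qquad\text{for all }u\in\mathbb{R}^d .
\end{equation}

\subsection{Lower bound on $t$}

Replace $u$ by $u_m$ in \eqref{eq:lambda} and sum over $m\ge0$. By \eqref{eq:tail} and Lemma~\ref{lem:memory},
\[
\lambda\|u\|_P^2\le t\sum_{k=0}^{t-1}\|u_k\|_P^2\le2\gamma t\,\|u\|_P^2 .
\]
Hence $t\ge\lambda/(2\gamma)\ge1600\,\sigma^4\gamma\ell$. As $\sigma,\gamma\ge1$, condition \eqref{eq:burnin} holds.

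\subsection{Upper bound on the error}

On the event of Theorem~\ref{thm:spectrum}, which has probability greater than $1-\delta$, the matrix $W$ is invertible and $\|W^{-1}\|\le2$. By \eqref{eq:error},
\begin{equation}\label{eq:rate}
\|A_t-A\|\le10\,\sigma\sqrt{\frac{\ell}{t\,\lambda_{\min}(P)}} .
\end{equation}
The right side of \eqref{eq:lambda} is at most $t\|u\|_P^2$, so $t\lambda_{\min}(P)\ge\lambda$. With \eqref{eq:hyp}, this gives $\|A_t-A\|\le10\sigma\sqrt{\ell/\lambda}\le\varepsilon$, as claimed. \qed

\subsection{Concluding remarks}

The proof gives more than Theorem~\ref{thm:main} in two respects.

First, the rate \eqref{eq:rate} needs only \eqref{eq:burnin}, which can be much weaker than \eqref{eq:condition}. For $A=\operatorname{diag}(a,0)$ with $0<a<1$, we have $\lambda=t$, and $\gamma$ is of order $\min\{t,(1-a)^{-1}\}$. For fixed $K$ and $\delta$, condition \eqref{eq:condition} requires $t$ of order at least $(1-a)^{-2}$, whereas order $(1-a)^{-1}$ suffices for \eqref{eq:burnin}.

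Second, independence of the coordinates serves only to check \eqref{eq:linear} and \eqref{eq:product}. Suppose instead that the noise is centered and isotropic, with $\|\eta^\top v\|_{\psi_2}\le K$ for all unit $v$. The first computation of the appendix then applies directly to $Y=\eta^\top v$, and both theorems hold unchanged.

\begin{thebibliography}{99}

\bibitem{JP20} Y.~Jedra and A.~Proutiere, ``Finite-time identification of stable linear systems: Optimality of the least-squares estimator,'' in \emph{IEEE Conference on Decision and Control}, 2020. arXiv:2003.07937.

\bibitem{SMTJR} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Conference on Learning Theory}, 2018.

\bibitem{JP19} Y.~Jedra and A.~Proutiere, ``Sample complexity lower bounds for linear system identification,'' in \emph{IEEE Conference on Decision and Control}, 2019.

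\bibitem{RV} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electronic Communications in Probability}, vol.~18, 2013.

\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{Tutorial} I.~Ziemann, A.~Tsiamis, B.~Lee, Y.~Jedra, N.~Matni, and G.~J. Pappas, ``A tutorial on the non-asymptotic theory of system identification,'' arXiv:2309.03873, 2023.

\bibitem{ZhouTu} Y.~Zhou and S.~Tu, ``CLT-optimal parameter error bounds for linear system identification,'' arXiv:2604.21270, 2026.

\bibitem{Ziemann} I.~Ziemann, ``An elementary proof of the Hanson--Wright inequality,'' arXiv:2509.00881, 2025.

\bibitem{LaiWei} T.~L. Lai and C.~Z. Wei, ``Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters,'' \emph{Journal of Multivariate Analysis}, vol.~13, pp.~1--23, 1983.

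\bibitem{FTM} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Finite time identification in unstable linear systems,'' \emph{Automatica}, vol.~96, pp.~342--353, 2018.

\bibitem{SR} T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{International Conference on Machine Learning}, 2019.

\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Conference on Learning Theory}, 2015.

\bibitem{ZiemannTu} I.~Ziemann and S.~Tu, ``Learning with little mixing,'' arXiv:2206.08269, 2022.

\bibitem{Ville} J.~Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Properties of the noise}\label{app:noise}

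These computations are standard \cite[Chapter 2]{Vershynin}; we include them to fix the constants. Let $Y$ be a coordinate of $\eta$. Jensen's inequality gives $e^{1/K^2}\le2$, so $\sigma\ge K\ge1$. Combining
\[
e^y\le1+y+\tfrac12y^2e^{|y|},\qquad
|\theta Y|\le\frac{\theta^2K^2}2+\frac{Y^2}{2K^2},\qquad
Y^2\le K^2e^{Y^2/(2K^2)},
\]
we obtain $\E e^{\theta Y}\le1+\theta^2K^2e^{\theta^2K^2/2}\le e^{3\theta^2K^2/2}$. By independence of the coordinates, $\E e^{\theta\eta^\top v}\le e^{3\theta^2K^2/2}$ for every unit $v$. This implies \eqref{eq:linear}.

Next, let $g$ be a standard normal scalar independent of $\eta$. Then
\[
\E e^{(\eta^\top v)^2/\sigma^2}=\E e^{g\,\eta^\top v/(2K)}\le\E e^{3g^2/8}=2 .
\]
Since $e^{|ab|}\le(e^{a^2}+e^{b^2})/2$, the variable $Z=(\eta^\top u)(\eta^\top v)/\sigma^2$ satisfies $\E e^{|Z|}\le2$. For $|\tau|\le1$, the exponential series gives
\[
\E e^{\tau Z}\le1+\tau\E Z+\tau^2\,\E(e^{|Z|}-1)\le e^{\tau\E Z+\tau^2}.
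\]
As $\E Z=u^\top v/\sigma^2$, the choice $\tau=\sigma^2\theta$ yields \eqref{eq:product}.

\end{document}
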